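\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\VSTAT}{VSTAT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{On the Complexity of Learning Narrow Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many hidden units does it take to make a neural network hard to learn?
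Song, Vempala, Wilmes and Xie gave one-hidden-layer networks on $\R^n$, of
width $m\ge\sqrt n$, that need exponentially many Lipschitz statistical
queries when each query has the accuracy of about $m^2$ samples. We raise
$m^2$ to $n^{\Omega(m)}$, and allow the width to be a constant. More precisely,
for $m\le\ell\le cn$, no algorithm weakly learns networks of width $m$ with
polynomially bounded weights from $e^{\ell}$ queries, each with the accuracy of
$(n/\ell)^{cm}$ samples. This holds for every isotropic logconcave product
distribution, and for every isotropic logconcave distribution when
$m\le n^{0.49}$. The labels are noiseless. For ReLU units the queries are
arbitrary, and for sigmoid units their Lipschitz constant may be exponentially
large. For Gaussian inputs and networks whose units share one weight vector, as
ours do, we give an algorithm that matches the whole tradeoff up to the
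constants in the exponents.
\end{abstract}

\section{Introduction}

A neural network with one hidden layer of $m$ units on $n$ inputs has about
$mn$ parameters, and polynomially many examples determine a good predictor for
it. Finding that predictor is another matter. The methods in common use, such as
gradient descent, moment methods and spectral methods, work with averages of
functions of the examples. Their cost can be measured by the number of averages
they compute and the accuracy they need in each.

Song, Vempala, Wilmes and Xie~\cite{SVWX} showed that this cost can be high even
for smooth units and logconcave inputs. Their theorem leaves an algorithm two
ways out. It can use batches of more than about $m^2$ examples, which is still
a polynomial number. Or it can apply discontinuous functions to the labels. The
theorem also says nothing about networks with fewer than $\sqrt n$ units. Later
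work reached batch size $n^{\Omega(m)}$, but for Gaussian inputs and for
averages that are linear in the label~\cite{DKKZ}. The second restriction
matters: for ReLU networks without biases, filtering on the label brings the
dependence on $n$ down to a fixed polynomial~\cite{CKM}. Can nonlinear use of the
labels always remove the width from the exponent of $n$?

We show that it cannot, under any isotropic logconcave input distribution. The
argument has two parts. First, $O(k)$ units can compute a function of one
Gaussian variable whose exact value reveals almost nothing about the first $k$
moments of that variable. Second, such a function hides a random direction
under logconcave inputs about as well as it does under Gaussian inputs.

\subsection{Statistical query algorithms}

Let $D$ be a distribution on $\R^n$ and let $f:\R^n\to[-1,1]$ be an unknown
function. A \textbf{query} is a measurable function
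$h:\R^n\times[-1,1]\to[0,1]$. With $p=\E_{x\sim D}h(x,f(x))$, a
\textbf{$\VSTAT(t)$ oracle} may answer any number within
\[
 \max\Big\{\frac1t,\ \sqrt{\frac{p(1-p)}t}\Big\}
\]
of $p$. Thus $t$ plays the role of a batch size. A statistical query (SQ)
algorithm sees $f$ only through such an oracle. The model is due to
Kearns~\cite{Kearns}, and this oracle to Feldman et al.~\cite{FGRVX}. The
algorithm may be adaptive and randomized, may know $D$, and may compute without
limit. It outputs any measurable $\hat f:\R^n\to\R$, whose \textbf{error} is
$\E_D(\hat f-f)^2$. The best constant has error $\Var_D(f)$.

We call a query \textbf{$\lambda$-Lipschitz} if $h(x,\cdot)$ is
$\lambda$-Lipschitz for every $x$. A distribution is \textbf{isotropic} if it
has mean zero and identity covariance. An affine change of the inputs can be
absorbed into the hidden layer, so isotropy is only a normalization.

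\subsection{Main result}

We need one property of the activation $\sigma$. A \textbf{step} for $\sigma$
is a function $S(z)=c_0+c_1\sigma(z+b_1)+c_2\sigma(z+b_2)$ with
$|S-\frac12|\le\frac34$, $S(-\infty)=0$ and $S(+\infty)=1$. Its \textbf{radius}
$\rho(\delta)$ is the least $\rho\ge1$ such that $|S(z)-\one_{z>0}|\le\delta$
for all $|z|>\rho$. The step is \textbf{exact} if $\rho(0)<\infty$. The ReLU has
an exact step with $\rho(0)=1$. The sigmoid is its own step, with
$\rho(\delta)=O(\log(1/\delta))$. Section~\ref{sec:activations} lists others.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ for which the following holds. Let
$C\le m\le\ell\le cn$ and put
\[
 t=(n/\ell)^{cm}.
\]
Let $D$ be an isotropic logconcave distribution on $\R^n$, and suppose that $D$
is a product distribution or that $m\le n^{0.49}$. Let $\sigma$ have a step, and
fix one of two settings:
\begin{enumerate}
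\item[(a)] the step is exact, $\rho=\rho(0)$, and all queries are allowed;
\item[(b)] $\lambda\ge1$, $\rho=\rho\big(1/(1000m\lambda t)\big)$, and
$\lambda$-Lipschitz queries are allowed.
\end{enumerate}
Then there is a family $\mcC$ of functions $f:\R^n\to[-1,1]$, with a probability
measure on it, such that:
\begin{enumerate}
\item[(i)] Each $f\in\mcC$ has $\Var_D(f)\ge1/5$. It is computed by one hidden
layer of at most $m$ $\sigma$-units and an affine output gate. The units share a
weight vector, of norm at most $C\rho\sqrt{m+n/\ell}$.
\item[(ii)] There is a $\VSTAT(t)$ oracle against which any randomized algorithm
making at most $e^{\ell}$ allowed queries reaches error at most $\Var_D(f)-1/t$
with probability at most $e^{-\ell}$, for a random $f\in\mcC$.
\end{enumerate}
\end{theorem}

The output weights of these networks are constants that depend only on
$\sigma$, and the biases are $O_\sigma(\rho n)$. Three choices of parameters
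show what the theorem gives.

\begin{itemize}
\item With $\ell=n^{0.99}$, learning requires $\exp(n^{0.99})$ queries or
$t=n^{\Omega(m)}$. Any width that tends to infinity, however slowly, therefore
rules out polynomial SQ algorithms.
\item With $\ell=cn$, learning requires $2^{\Omega(n)}$ queries or
$t=2^{\Omega(m)}$. In comparison, \cite[Theorem~1.1]{SVWX} uses
$O(s\sqrt n\log(\lambda sn))$ sigmoids to prove that $2^{\Omega(n)}/(\lambda s^2)$
Lipschitz queries are needed at $t=\Theta(s^2n)$, for i.i.d.\ coordinates. For
$s\le2^{c'n}$ we reach the same $t$ with $O(\log(sn))$ sigmoids, and the number
of queries does not degrade with $\lambda$ or $s$.
\item With $m=\ell=\lfloor cn\rfloor$ and $D$ a product, the number of queries
and $t$ are both $2^{\Omega(n)}$.
\end{itemize}

For sigmoids the weights stay polynomial in $n$ even when
$\lambda=2^{\poly(n)}$. Adding $N(0,\lambda^{-2})$ noise to the label makes every
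query $\lambda$-Lipschitz, so setting (b) also covers arbitrary queries under
exponentially small noise. Corollary~\ref{cor:cond} gives a condition number
guarantee like that of~\cite{SVWX}.

The tradeoff between $\ell$ and $t$ is the right one for networks of this shape.
Call $f(x)=\phi(\ip vx)$, with $|v|=1$ and $\phi:\R\to[-1,1]$, an
\textbf{$m$-ridge function} if for every $y$ the indicator $\one_{\phi>y}$ agrees
almost everywhere with a function having at most $m+1$ jumps. A network with
values in $[-1,1]$ whose $m$ ReLU or sigmoid units share a weight vector is of
this kind. Indeed, $\phi-y$ is then piecewise linear with at most $m+1$ pieces,
or a rational function of degree at most $m$ in an exponential.

\begin{theorem}\label{thm:upper}
Let $D=N(0,I_n)$, and let $m\ge1$ and $1\le\ell\le n/2$ be integers. There is an
algorithm that makes $O(mn5^{\ell})$ queries to $\VSTAT((n/\ell)^{O(m)})$ and
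learns every $m$-ridge function of variance at least $1/5$ to error $1/100$.
\end{theorem}

\begin{remark}
We do not prove a matching upper bound for networks with arbitrary weight
matrices. We also do not know whether (b) holds for arbitrary queries on exact
sigmoid labels, or whether general $D$ needs a restriction on $m$. The family
$\mcC$ is a continuum. With arbitrary queries, a finite family whose members
differ almost everywhere can be learned by binary search~\cite{VW}.
\end{remark}

\subsection{Related Work}

The lower bound of~\cite{SVWX} uses nearly periodic functions of one linear
form, as does Shamir's bound for gradient methods~\cite{Shamir}. Vempala and
Wilmes~\cite{VW} gave further bounds for restricted queries. For Gaussian inputs
and correlational queries, which are linear in the label, Goel et
al.~\cite{GGJKK} proved superpolynomial bounds. Diakonikolas, Kane, Kontonis and
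Zarifis~\cite{DKKZ} showed that such algorithms need $2^{n^{\Omega(1)}}$ queries
or tolerance $n^{-\Omega(m)}+2^{-n^{\Omega(1)}}$. Chen, Gollakota, Klivans and
Meka~\cite{CGKM} treated arbitrary queries and noiseless labels, using two
hidden layers of polynomial width.

Closest in method is the moment-matching approach to Gaussian inputs of
Diakonikolas, Kane and Stewart~\cite{DKS}. Diakonikolas, Kane, Ren and
Sun~\cite{DKRS} removed its chi-squared assumption, which fails for noiseless
labels. For a cosine of frequency $n^{a}$ they obtained $2^{n^{\Omega(1)}}$
queries or tolerance $\exp(-n^{a'})$, where $a'<\min\{2a,1/10\}$. Damian,
Pillaud-Vivien, Lee and Bruna~\cite{DPLB} introduced the generative exponent of
a link function and built smooth links with any given exponent. Diakonikolas,
Iakovidis, Kane and Ren~\cite{DIKR} proved SQ bounds under approximate matching
of moments conditioned on the label. Our Definition~\ref{def:balanced} is a
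version of their conditions. We add two things: a link of this kind with width
linear in the number of moments and with polynomial weights, and a lower bound
that holds for logconcave inputs and up to $2^{\Omega(n)}$ queries.

With small label noise and Gaussian inputs, networks of polynomial width are
hard for all efficient algorithms under lattice assumptions~\cite{SZB,LZZ}.
Without noise, lattice reduction can outperform SQ algorithms~\cite{SZB}, and our
claims concern the SQ model only. For bias-free ReLU networks and Gaussian
inputs, there are algorithms with a fixed polynomial dependence on
$n$~\cite{CKM}, with running time $(nm/\eps)^{O(m)}$ for error $\eps$~\cite{DK24},
and with polynomial running time when the output weights are
positive~\cite{Zheng,DDWZ}. Our networks have biases and weights of both signs.

From convex geometry we use the thin-shell theorem of Klartag and
Lehec~\cite{KL}, with the constant of Chen and Klartag~\cite{CK}, and a tail bound
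of Gu\'edon and Milman~\cite{GM}. Lemma~\ref{lem:laplace} is a form of the lower
deviation inequality that Brazitikos and Milman~\cite{BM} derived from the
thin-shell theorem by Gaussian tilts. We include a proof of the form we need
and claim no novelty for it.

\subsection{Proof ideas}

The hard functions are $f_w(x)=\phi(\ip wx)$, where $w$ is close to
$N(0,I/n)$ in distribution. The link $\phi$ rises from $-1/2$ to $1/2$ at $O(k)$
points $u_i$ and falls back at $O(k)$ points $v_i$. A label strictly between
these values reveals the exact offset from one of the points. So the $u_i$ alone,
weighted by the Gaussian density, must reproduce the Gaussian moments, and so
must the $v_i$. Equally spaced points do this approximately, by Poisson
summation (as in~\cite{DK22}). Their error does not decrease with $n$. We remove it
by moving the points slightly, using Brouwer's theorem. Topological arguments
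of this kind are used for spherical designs~\cite{BRV}, and moment-matching ReLU
networks were built for a different problem in~\cite{CLL}. Once the moments
match exactly, transitions of width $\beta$ leak only $O(\beta)^k$.

Now suppose that a query is informative for a set of vectors $w$ that is not
too rare. Draw $w$ from this set. We show that for a typical $x$ the law of
$\ip wx$ is very close to a Gaussian density times a polynomial of degree $k$.
The link cannot tell such a law from the Gaussian, which is a contradiction.

As in the leftover hash lemma~\cite{ILL}, we study this law through a second
moment over two draws $w,w'$. Their difference $w-w'$ enters through the Fourier
transform of a reweighting of $D$. High moments of that transform are governed
by the event that a sum of independent inputs is unusually short. For logconcave
vectors this has probability $e^{-\Omega(n)}$, although being unusually long can
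have probability $e^{-O(\sqrt n)}$. This is why $2^{\Omega(n)}$ queries are within
reach. Upper tails enter only through a condition on $w$ that is imposed once,
before any query is made.

\section{The complexity of learning ridge functions}\label{sec:general}

Throughout, $Z$ is a standard normal variable independent of everything else,
$\gamma$ is its density, and $H_j$ are the Hermite polynomials, orthonormal in
$L^2(\gamma)$. We write $\Gamma$ for the law $N(0,I_n/n)$. The number $\eps_0>0$
is a sufficiently small absolute constant. Given an integer $k\ge1$ and
$0<\eps\le\eps_0$, we put
\[
 R=\sqrt{k/\eps}.
\]

\begin{definition}\label{def:balanced}
A measurable $\phi:\R\to[-1,1]$ is \textbf{$(k,\eps)$-balanced} if it takes a
single value outside $[-R,R]$, and
\[
 \big|\E\,\chi(\phi(Z))H_j(Z)\big|\le\eps^k
\]
for all measurable $\chi:[-1,1]\to[0,1]$ and all $1\le j\le k$.
\end{definition}

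\begin{definition}\label{def:adm}
A measurable set $K\subseteq\R^n$ is \textbf{$(k,\eps)$-admissible} for $D$ if
there is a set $\Omega\subseteq\R^n$ with $D(\Omega)\ge1-\eps^k$ such that
\[
 \int_\Omega e^{s\ip wx}\,dD(x)\le\eps^{-k/8}e^{s^2/2}
 \qquad\text{for all }w\in K,\ |s|\le2R.
\]
\end{definition}

The next theorem says that, for almost all admissible $w$, a query cannot
distinguish the true label from an independent one.

\begin{theorem}\label{thm:query}
Let $\eps\le\eps_0$ and $1\le k\le\eps^4n$. Let $D$ be isotropic and logconcave
on $\R^n$, let $\phi$ be $(k,\eps)$-balanced, and let $K$ be
$(k,\eps)$-admissible for $D$. Then for every query $h$,
\[
 \Gamma\Big\{w\in K:\ \big|\E h(x,\phi(\ip wx))-\E h(x,\phi(Z))\big|>\eps^{k/5}\Big\}
 \le2e^{-\eps^4n},
\]
where $x\sim D$.
\end{theorem}

We prove it in Section~\ref{sec:fourier}. It reduces Theorem~\ref{thm:main} to
finding a narrow balanced network and a large admissible set.

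\section{Balanced one-layer functions}\label{sec:links}

The construction starts from a quadrature rule.

\begin{lemma}\label{lem:quad}
Let $A$ be a sufficiently large absolute integer constant. Let $d\ge1$ be an
integer, $\theta\in\{0,1/2\}$, $a=1/(A\sqrt d)$ and $N=A^2d$. There are points
$u_i$, $|i|\le N$, with $|u_i-a(i+\theta)|\le a/100$, such that
\[
 a\sum_{|i|\le N}p(u_i)\gamma(u_i)=\int p\gamma
 \qquad\text{for every polynomial $p$ of degree at most $d$.}
\]
\end{lemma}

We fix $A$ first and choose $\eps_0$ afterwards. Take $d=2k$. Let $u_i$ be the
points for $\theta=0$ and $v_i$ the points for $\theta=1/2$. Given a step $S$ and
$\rho\ge1$, put $\beta=\min\{a/100,\eps/4\}$ and
\begin{equation}\label{eq:link}
 \phi(z)=-\frac12+\sum_{|i|\le N}
 \Big[S\Big(\frac{\rho(z-u_i)}\beta\Big)-S\Big(\frac{\rho(z-v_i)}\beta\Big)\Big].
\end{equation}
This uses at most $4(2N+1)\le20A^2k$ units. Define $\tilde\phi$ by the same
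formula, with $S(z)$ replaced by $\one_{z>0}$ for $|z|>\rho$.

\begin{lemma}\label{lem:link}
For $k\ge1$ and $\eps\le\eps_0$, the function $\tilde\phi$ is
$(k,\eps)$-balanced. Moreover, $|\tilde\phi|\le3/4$ and
$\Var\tilde\phi(Z)\ge0.225$.
\end{lemma}

\begin{lemma}\label{lem:adm}
There is an absolute constant $c_*>0$ with the following property. Let
$\eps\le\eps_0$, let $8\le k\le\eps^4n$, and let $D$ be isotropic and logconcave.
Suppose that $D$ is a product or that $k\log(1/\eps)\le c_*\eps^3\sqrt n$. Then
there is a $(k,\eps)$-admissible set $K\subseteq\{|w|\le2\}$ with
$\Gamma(K)\ge\frac12e^{-\eps^4n/10}$.
\end{lemma}

\begin{proof}[Sketch of proof of Theorem~\ref{thm:main}]
Take $k$ proportional to $m$ and $\eps$ a small power of $\ell/n$. Draw $w$ from
$\Gamma$ conditioned on $K$. The oracle answers as though the label were
$\tilde\phi(Z)$. By Theorem~\ref{thm:query} and a union bound, these answers are
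valid for $e^\ell$ queries, and also for the query that measures the error of
the output. Nothing predicts an independent label better than a constant does.
The full proof is in Section~\ref{sec:proofs}.
\end{proof}

\subsection{Different activation functions}\label{sec:activations}

A bounded, monotone, nonconstant activation becomes a step after an affine
rescaling of its values. This step is exact for the threshold and the hard tanh.
Its radius is $O(\log(1/\delta))$ for the sigmoid and tanh. For the softsign the
radius is $O(1/\delta)$, so the weights are polynomial in $n$, $\lambda$ and $t$.

For rectifiers we take $S(z)=\frac12(\sigma(z+1)-\sigma(z-1))$, the average of
$\sigma'$ over $[z-1,z+1]$. This step is exact for the ReLU, and after an affine
rescaling for the leaky ReLU. For softplus, ELU, GELU and SiLU, the derivative
stays in $[-1/4,5/4]$ and approaches its limits at least exponentially fast, so
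the radius is $O(\log(1/\delta))$. The bound on the width is the same in all
cases.

\section{A matching algorithm}\label{sec:upper}

In this section and the next, $\|\cdot\|$ is the norm of $L^2(\gamma)$. For a
polynomial $p$ of degree $d$, Gaussian hypercontractivity gives
$\|p\|_{L^4(\gamma)}\le3^{d/2}\|p\|$. By H\"older's inequality it follows that
$\E|p(Z)|\ge3^{-d}\|p\|$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Split the coordinates into at most $2n/\ell$ blocks of size at most $\ell$. Let
$U$ be the union of $\frac12$-nets of the unit spheres of the blocks, with
$|U|\le2n5^\ell$. Some block carries an $\ell/(2n)$ fraction of $|z|^2$, so with
$\kappa=\frac12\sqrt{\ell/n}$,
\begin{equation}\label{eq:net}
 \max_{u\in U}\ip uz\ge\kappa|z|\qquad\text{for all }z\in\R^n.
\end{equation}

\emph{A large Hermite coefficient.} One query gives $y_0$ within $1/40$ of
$\E f$. Since $\Var f\ge1/5$ and $|f-\E f|\le2$, the positive and negative parts
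of $f-\E f$ have mean at least $1/20$. Hence $g=\one_{\phi>y_0}$ has Gaussian mean
in $[1/80,79/80]$. Choose $p$ of degree at most $m+1$, with $\|p\|=1$, that has
the sign of $g-\E g$ almost everywhere. Then $\E(g-\E g)p\ge3^{-m-1}/80$. So
$g_j=\E g(Z)H_j(Z)$ satisfies $|g_j|\ge2^{-O(m)}$ for some $1\le j\le m+1$.

\emph{The direction.} For a unit vector $u$ let
\[
 T_j(u)=\E\,\one_{f(x)>y_0}H_j(\ip ux)=g_j\ip uv^j .
\]
By~\eqref{eq:net}, $|T_j(u)|\ge2b$ for some $u\in U$ and $1\le j\le m+1$, where
$b=2^{-O(m)}\kappa^{m+1}$. Estimate all these numbers to within $b/2$. The
estimate of largest modulus gives a pair $(j,u_0)$ with $|T_j(u_0)|\ge b$. The
vector $V=g_j\ip{u_0}v^{j-1}v$ then has $|V|\ge b$. Writing
$u'=u-\ip u{u_0}u_0$, we have
\[
 \ip Vu=\E\,\one_{f(x)>y_0}\Big(\ip u{u_0}H_j(\ip{u_0}x)
 +j^{-1/2}H_{j-1}(\ip{u_0}x)\ip{u'}x\Big).
\]
Estimate this to within $\kappa b\delta/2$ for every $u\in U$, and take any $V'$
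consistent with the estimates. By~\eqref{eq:net}, $|V'-V|\le\delta|V|$. After
reflecting $v$ and $\phi$ if necessary, $v'=V'/|V'|$ makes an angle $O(\delta)$
with $v$.

\emph{The link.} Two halfspaces with normals $v,v'$ and the same threshold differ
on a set of measure $O(\delta)$. Integrating over the level sets of $\phi$ gives
$\E|f-\phi(\ip{v'}x)|=O(m\delta)$. Cut $\R$ into $L$ intervals of equal Gaussian
measure. Again by level sets, $\phi$ is within $O(m/L)$ in $L^1(\gamma)$ of a
function that is constant on each interval. For each interval $I$, estimate
$\E[f\mid\ip{v'}x\in I]$ to within $1/1000$, and output these values clipped to
$[-1,1]$. For suitable $L$ and $1/\delta$ of order $m$, the $L^1$ error is at most
$1/200$. The squared error is then at most $1/100$.

Each estimate above is of the mean of a function of $L^2$ norm at most $2$, to an
accuracy $\tau\ge(\ell/n)^{O(m)}$. Truncating the function at $\pm8/\tau$ changes
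its mean by at most $\tau/2$. After rescaling, one query to
$\VSTAT(O(\tau^{-4}))$ suffices.
\end{proof}

\section{Complete proof of Theorem~\ref{thm:main}}\label{sec:proofs}

We use the Fourier transform $\hat g(\tau)=\int g(z)e^{i\tau z}dz$ and the
following facts:
\begin{equation}\label{eq:hermite}
 \gamma^{(j)}=(-1)^j\sqrt{j!}\,H_j\gamma,\qquad
 \widehat{\gamma^{(j)}}(\tau)=(-i\tau)^je^{-\tau^2/2},\qquad
 \sup|\gamma^{(j)}|\le\E|Z|^j\le\sqrt{j!}.
\end{equation}
The bound on $\gamma^{(j)}$ follows by Fourier inversion.

\subsection{Exact quadrature}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
Put $z_i=a(i+\theta)$, $\delta=e^{-A^2d/3}$ and $L=e^{5Ad}$. The numerical
inequalities below hold for all $d\ge1$ once $A$ is large.

We first bound the error of the unperturbed rule. Let $j\le4d$. Cauchy's
estimate on $|s|=2\sqrt d$ for $\sum_jH_j(z)s^j/\sqrt{j!}=e^{zs-s^2/2}$ gives
\begin{equation}\label{eq:growth}
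 |H_j(z)|\le e^{2\sqrt d|z|+2d}.
\end{equation}
Also $|\tau|^j/\sqrt{j!}\le(2\sqrt d|\tau|)^j/j!\le e^{2\sqrt d|\tau|}$. So at
any point $z$ with $|z|\ge A\sqrt d$, both $H_j\gamma$ and its Fourier transform
have modulus at most $e^{-0.4z^2}\le e^{-0.4A\sqrt d|z|}$. Apply Poisson
summation on the grid $a(\mathbb Z+\theta)$. The nonzero frequencies are
multiples of $2\pi A\sqrt d$, and the points with $|i|>N$ have
$|z_i|\ge A\sqrt d$. Summing geometric series, these contribute at most
$2e^{-0.4A^2d}$ in total. By Cauchy--Schwarz over $j$,
\begin{equation}\label{eq:trap}
 \Big|a\sum_{|i|\le N}(p\gamma)(z_i)-\int p\gamma\Big|\le\delta\|p\|
 \qquad\text{whenever }\deg p\le4d.
\end{equation}

We now move the points. Let $P$ be a polynomial of degree at most $d$ with
$\|P\|\le2\delta$, and let $q$ be its antiderivative with Gaussian mean zero.
Since $H_{j+1}'=\sqrt{j+1}\,H_j$, we have $\|q\|\le2\delta$. Put
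$u_i=z_i+q(z_i)$. As $|z_i|\le2A\sqrt d$, the bound~\eqref{eq:growth} gives
\[
 |u_i-z_i|\le2\delta L\le a/100 .
\]
Define the polynomial $\Psi(P)$ of degree at most $d$ by
\[
 \ip{\Psi(P)}p_{L^2(\gamma)}=a\sum_{|i|\le N}(p\gamma)(u_i)-\int p\gamma
 \qquad(\deg p\le d).
\]
The map $\Psi$ is continuous, and we need a zero of it.

Let $\deg p\le d$ and $\|p\|=1$, and expand $(p\gamma)(u_i)$ around $z_i$.
By~\eqref{eq:trap}, the terms of order zero give $\int p\gamma$ up to $\delta$.
Next, $(p\gamma)'=\tilde p\gamma$ with $\deg\tilde p\le d+1$ and
$\|\tilde p\|\le\sqrt{d+1}$. The product $\tilde pq$ has degree at most $4d$, and
by hypercontractivity its norm is at most $2\delta L$. So by~\eqref{eq:trap} the
terms of order one give
\[
 \int(p\gamma)'q=-\int pP\gamma
\]
up to $2\delta^2L$. Finally, $\sup|(p\gamma)''|\le(d+2)^{3/2}\le L$
by~\eqref{eq:hermite}, and $a(2N+1)\le L$. The remainders therefore total at most
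$2\delta^2L^4$. Altogether,
\[
 \|P+\Psi(P)\|\le\delta+2\delta^2L+2\delta^2L^4\le2\delta .
\]
Thus $P\mapsto P+\Psi(P)$ maps the ball of radius $2\delta$ into itself. By
Brouwer's theorem it has a fixed point, and there $\Psi(P)=0$.
\end{proof}

\subsection{Balanced links from steps}

\begin{proof}[Proof of Lemma~\ref{lem:link}]
The intervals of radius $\beta$ around the points $u_i<v_i<u_{i+1}$ are
disjoint. For $|y|\le\beta$,
\[
 \tilde\phi(u_i+y)=-\tfrac12+S(\rho y/\beta),\qquad
 \tilde\phi(v_i+y)=\tfrac12-S(\rho y/\beta),
\]
and neither expression depends on $i$. Outside these intervals, $\tilde\phi$
equals $1/2$ on each $(u_i,v_i)$ and $-1/2$ elsewhere. Hence
$|\tilde\phi|\le3/4$. Also $\tilde\phi(z)=-1/2$ for $|z|>2A\sqrt{2k}$, and
$2A\sqrt{2k}\le R$.

We have $\tilde\phi=1/2$ on $a[i+0.02,i+0.48]$ and $\tilde\phi=-1/2$ on
$a[i+0.52,i+0.98]$, for $|i|\le N$. Each of the two unions has Gaussian measure
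at least $0.46-O(a)-\Pr(|Z|>A)\ge0.45$. So $\Var\tilde\phi(Z)\ge0.45/2$.

Let $\chi:[-1,1]\to[0,1]$ and $g=\chi\circ\tilde\phi-\chi(-1/2)$. By the
description above,
\[
 g(z)=J\sum_i\one_{u_i<z\le v_i}+\sum_ir_u(z-u_i)+\sum_ir_v(z-v_i),
\]
where $J=\chi(1/2)-\chi(-1/2)$, and $r_u,r_v$ are supported on $[-\beta,\beta]$
and bounded by $1$ in modulus. Put $\Theta_u(y)=\sum_i\gamma(u_i+y)$ and define
$\Theta_v$ likewise. By Lemma~\ref{lem:quad}, both functions equal $1/a$ at $0$,
and their derivatives of orders $1,\dots,2k$ vanish there. For $1\le j\le k$,
\[
 \int g\gamma^{(j)}=J\big(\Theta_v^{(j-1)}(0)-\Theta_u^{(j-1)}(0)\big)
 +\int r_u\Theta_u^{(j)}+\int r_v\Theta_v^{(j)} .
\]
The first term is zero. For $|y|\le\beta$, Taylor's theorem
and~\eqref{eq:hermite} give
\[
 |\Theta_u^{(j)}(y)|,\ |\Theta_v^{(j)}(y)|
 \le(2N+1)\frac{\sqrt{(2k+1)!}}{(2k+1-j)!}\,\beta^{2k+1-j}
 \le(2N+1)2^{k+1}\sqrt{j!}\,\beta^{k+1},
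\]
where we used $(2k+1)!\le2^{2k+1}j!\,(2k+1-j)!$. Since $2N+1\le5A^22^k$ and
$\beta\le1/(100A)$,
\[
 \big|\E\,\chi(\tilde\phi(Z))H_j(Z)\big|
 =\frac1{\sqrt{j!}}\Big|\int g\gamma^{(j)}\Big|
 \le40A^2\beta^2(4\beta)^k\le\eps^k.\qedhere
\]
\end{proof}

\subsection{Admissible weight vectors}

Gu\'edon and Milman~\cite{GM} proved that, with absolute constants $C_1,c_1>0$,
every isotropic logconcave $X$ in $\R^n$ satisfies
\begin{equation}\label{eq:GM}
 \Pr\big(\big||X|-\sqrt n\big|\ge y\sqrt n\big)\le C_1e^{-c_1y^3\sqrt n}
 \qquad(0\le y\le1).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
Suppose first that $k\log(1/\eps)\le c_*\eps^3\sqrt n$. Let
$\Omega=\{|x|^2\le(1+\eps)n\}$. For small $c_*$, \eqref{eq:GM} with $y=\eps/3$
gives $D(\Omega^c)\le C_1\eps^{2k}\le\eps^k$. Let
\[
 K=\Big\{w:\ |w|\le2,\ \int_\Omega e^{(1-2\eps)\ip wx^2/2}\,dD(x)\le4\eps^{-1/2}\Big\}.
\]
For $x\in\Omega$, the mean of the integrand over $w\sim\Gamma$ is
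$(1-(1-2\eps)|x|^2/n)^{-1/2}\le\eps^{-1/2}$. By Markov's inequality each of the
two conditions fails with probability at most $1/4$, so $\Gamma(K)\ge1/2$. For
$|s|\le2R$ and all $z$,
\[
 sz\le\frac{(1-2\eps)z^2}2+\frac{s^2}{2(1-2\eps)}
 \le\frac{(1-2\eps)z^2}2+\frac{s^2}2+8k .
\]
Since $k\ge8$, we have $4\eps^{-1/2}e^{8k}\le\eps^{-k/8}$. So $K$ is admissible.

Now let $D$ be a product. Take $\Omega=\R^n$ and
\[
 K=\big\{w:\ |w|^2\le1+\eps,\ \max_i|w_i|\le(\eps n)^{-1/2}\big\}.
\]
Each coordinate satisfies $\E|x_i|^j\le O(j)^j$ \cite[Theorem~5.22]{LV}. Hence
$\log\E e^{yx_i}\le y^2/2+O(|y|^3)$ for $|y|$ below an absolute constant. For
$w\in K$ and $|s|\le2R$ we have $|sw_i|\le2\eps$, because $k\le\eps^4n$.
Therefore
\[
 \log\E e^{s\ip wx}\le(1+O(\eps))s^2/2\le s^2/2+O(k),
\]
and $K$ is admissible. The condition on $\max_i|w_i|$ has probability at least
$(1-2e^{-1/(2\eps)})^n\ge e^{-\eps^4n/10}$. Given this condition, the $w_i$ are
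independent with $\E w_i^2\le1/n$ and $\E w_i^4\le3/n^2$. By Chebyshev's
inequality, $|w|^2>1+\eps$ then has probability at most $3/(\eps^2n)\le1/2$.
\end{proof}

\subsection{Proof of Main Theorem and Corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put
\[
 k=\Big\lfloor\frac m{20A^2}\Big\rfloor,\qquad
 \eps=(\ell/n)^{1/400},\qquad \eta=\frac1{1000t}.
\]
For $C$ large and $c$ small we have $k\ge8$, $\eps\le\eps_0$,
$\eps^4n\ge10\ell\ge k$ and $\eps^{k/5}\le\eta$. If $m\le n^{0.49}$, then
$k\log(1/\eps)\le n^{0.49}\log n$, while $\eps^3\sqrt n\ge n^{0.4925}$. Since
$n\ge1/c$ is large, Lemma~\ref{lem:adm} applies under either hypothesis on $D$.
Let $K$ be the set it provides.

Let $f_w(x)=\phi(\ip wx)$, with $\phi$ from~\eqref{eq:link}. This network has at
most $m$ units. For $w\in K$ their common weight vector $\rho w/\beta$ has norm
$O(\rho\sqrt{m+n/\ell})$. In setting (a), $\phi=\tilde\phi$. In setting (b), each
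of the at most $m$ steps changes by at most $\eta/(m\lambda)$, so
$|\phi-\tilde\phi|\le\eta/\lambda$. In both settings $|\phi|\le1$, and replacing
$\phi$ by $\tilde\phi$ changes the mean of an allowed query by at most $\eta$.

Write $Y=\tilde\phi(Z)$. By Lemma~\ref{lem:link} and Theorem~\ref{thm:query},
each allowed query $h$ satisfies
\begin{equation}\label{eq:valid}
 \big|\E h(x,f_w(x))-\E h(x,Y)\big|\le2\eta
\end{equation}
for all $w\in K$ outside an exceptional set of $\Gamma$-measure at most
$2e^{-\eps^4n}$. Remove from $K$ the exceptional sets of the queries $(1+y)/2$
and $y^2/2$, and call the rest $K'$. Then
$\Gamma(K')\ge\frac14e^{-\eps^4n/10}$. For $w\in K'$,
\[
 |\Var_D(f_w)-\Var Y|\le12\eta,\qquad\text{so}\qquad\Var_D(f_w)\ge0.213 .
\]
Let $\mcC=\{f_w:w\in K'\}$, with $w$ drawn from $\Gamma$ conditioned on $K'$.
This proves (i). Under this measure every exceptional set has probability at
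most $8e^{-9\ell}$.

The oracle answers $\E h(x,Y)$ if this is within $1/t$ of the true mean, and
answers the true mean otherwise. It is a valid $\VSTAT(t)$ oracle. Fix the random
bits of the algorithm, and run it with the answers $\E h(x,Y)$. This produces at
most $e^\ell$ queries and an output $\hat f$, none of which depends on $w$.
Clipping $\hat f$ to $[-1,1]$ does not increase its error. After clipping,
$(\hat f(x)-y)^2/4$ is one more allowed query.

With probability at least $1-8(e^\ell+1)e^{-9\ell}\ge1-e^{-\ell}$, the
bound~\eqref{eq:valid} holds for all these queries. The real run then agrees with
the one just described. Since $Y$ is independent of $x$,
\[
 \E(\hat f-f_w)^2\ge\E(\hat f(x)-Y)^2-8\eta\ge\Var Y-8\eta
 \ge\Var_D(f_w)-20\eta .
\]
As $20\eta<1/t$, averaging over the random bits proves (ii).
\end{proof}

The weight matrices above have rank one. As in~\cite{SVWX}, a small
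perturbation gives them full rank. In the next statement queries are defined for
all real labels.

\begin{corollary}\label{cor:cond}
In setting (b), suppose that $\sigma$ is Lipschitz. Then there is a family of
networks of width at most $m$ and variance at least $1/5$ that satisfies (ii),
and whose weight matrices have full row rank and condition number
$O_\sigma(\rho\lambda tn^2)$.
\end{corollary}

\begin{proof}
Take a singular value decomposition of the weight matrix of $f\in\mcC$, and add
$\nu>0$ to every singular value. Each row moves by at most $\nu$. By isotropy the
function moves by $O_\sigma(m\nu)$ in $L^2(D)$. This is at most $\eta/\lambda$ for
some $\nu=\Omega_\sigma(\eta/(\lambda m))$. The original matrix has norm
$O(\rho n)$, which gives the stated condition number. The mean of an allowed
query, the standard deviation of $f$, and the square root of the error of any
$\hat f$ each move by at most $\eta$. So the preceding proof holds with $3\eta$
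in~\eqref{eq:valid} and $25\eta$ in place of $20\eta$.
\end{proof}

\section{Query bounds via Fourier decay}\label{sec:fourier}

It remains to prove Theorem~\ref{thm:query}. Recall that marginals and
convolutions of logconcave distributions are logconcave. The thin-shell
theorem~\cite{KL}, in the form of \cite[Theorem~1.1]{CK}, states that
\begin{equation}\label{eq:thin}
 \Var|Y|^2\le8d
\end{equation}
for every isotropic logconcave $Y$ in $\R^d$. The same bound holds if $Y$ is
centered and logconcave with covariance $\Sigma\preceq I$. To see this, add an
independent $G\sim N(0,I-\Sigma)$ and note that $\E[|Y+G|^2\mid Y]$ is $|Y|^2$
plus a constant.

\begin{lemma}[cf.~\cite{BM}]\label{lem:laplace}
If $Y$ is symmetric, isotropic and logconcave in $\R^n$, then
$\E e^{-\theta|Y|^2}\le e^{-\theta n+8\theta^2n}$ for all $\theta\ge0$.
\end{lemma}

\begin{proof}
Let $\pi$ be the law of $Y$, and let $\pi_E$ be its marginal on a subspace $E$ of
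dimension $d\ge1$. For positive semidefinite $M$ on $E$, put
\[
 \Phi(\theta,M)=-\log\int e^{-\theta|y|^2-\ip{My}y}\,d\pi_E(y)-\tr M,
 \qquad V_E(\theta)=\max_{M\succeq0}\Phi(\theta,M).
\]
The maximum exists: restricting the integral to $|y|\le1/2$ shows that
$\Phi\to-\infty$ as $\tr M\to\infty$. Since $\Phi$ is jointly concave, $V_E$ is
concave, hence continuous for $\theta>0$. Jensen's inequality gives
$\Phi(\theta,0)\le V_E(\theta)\le\theta d$. So $V_E(\theta)=\theta d+o(\theta)$
as $\theta\to0$.

Fix $\theta>0$ and a maximizer $M$. The probability measure proportional to
$e^{-\theta|y|^2-\ip{My}y}\pi_E$ is symmetric and logconcave. Optimality of $M$ in
the directions $vv^T$ shows that its covariance is at most $I$.
By~\eqref{eq:thin}, $\partial_\theta^2\Phi(\theta,M)\ge-8d$. So at each
$\theta>0$ the function $V_E(\theta)+8d\theta^2$ is touched from below by a smooth
function with positive second derivative. Its difference with an affine function
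then has no interior local maximum, so it is convex. Therefore
\[
 V_E(\theta)\ge\theta d-8\theta^2d .
\]

Now let $\nu$ be the probability measure proportional to $e^{-\theta|y|^2}\pi$,
and let $\Sigma$ be its covariance. Let $E$ be spanned by the eigenvectors of
$\Sigma$ with eigenvalue at most $1$, and let $\Sigma_E$ be the restriction of
$\Sigma$ to $E$. Put $V_E=0$ if $d=0$. By the Gibbs variational principle and
monotonicity of relative entropy under projection, for every $M\succeq0$,
\[
 \Phi(\theta,M)\le\KL(\nu_E\|\pi_E)+\theta\tr\Sigma_E+\tr\big(M(\Sigma_E-I)\big)
 \le\KL(\nu\|\pi)+\theta\tr\Sigma_E .
\]
Consequently
\[
 -\log\E e^{-\theta|Y|^2}=\KL(\nu\|\pi)+\theta\tr\Sigma
 \ge V_E(\theta)+\theta(n-d)\ge\theta n-8\theta^2n.\qedhere
\]
\end{proof}

The leading term $-\theta n$ is exact. It shows that in most directions, any
reweighting of $D$ has a Fourier transform that decays at the Gaussian rate.

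\begin{lemma}\label{lem:decay}
Let $D$ be isotropic and logconcave, let $1/q+1/r=1$ with $1\le r<\infty$, and let
$\omega\in L^q(D)$ be real. For $\xi\sim N(0,2I/n)$, every $\tau\in\R$ and every
integer $p\ge1$,
\[
 \Big(\E_\xi\Big|\int\omega(x)e^{i\tau\ip\xi x}\,dD(x)\Big|^{2p}\Big)^{1/(2p)}
 \le\|\omega\|_{L^q(D)}\exp\Big(-\tau^2+\frac{16pr\tau^4}n\Big).
\]
\end{lemma}

\begin{proof}
Let $x_1,x_1',\dots,x_p,x_p'$ be independent with law $D$. The vector
$Y=(2p)^{-1/2}\sum_j(x_j-x_j')$ is symmetric, isotropic and logconcave. Expand the
power and average over $\xi$. By H\"older's inequality, the $2p$-th moment is
\begin{equation}\label{eq:moment}
 \E\Big[e^{-2p\tau^2|Y|^2/n}\prod_j\omega(x_j)\omega(x_j')\Big]
 \le\|\omega\|_{L^q(D)}^{2p}\Big(\E e^{-2pr\tau^2|Y|^2/n}\Big)^{1/r}.
\end{equation}
Now apply Lemma~\ref{lem:laplace} with $\theta=2pr\tau^2/n$.
\end{proof}

For the rest of the section assume the hypotheses of Theorem~\ref{thm:query}, and
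let $\Omega$ be as in Definition~\ref{def:adm}. Let $B\subseteq K$ have measure
$\alpha=\Gamma(B)\ge e^{-\eps^4n}$, and let $\mu$ be $\Gamma$ conditioned on $B$.
For each $x$ define the entire functions
\[
 \psi_x(\zeta)=\E_{w\sim\mu}e^{i\zeta\ip wx},\qquad
 G_x(\zeta)=e^{\zeta^2/2}\psi_x(\zeta).
\]
If $\ip wx$ were standard normal, $G_x$ would be identically $1$. We show that on
average it grows slowly on a large disc.

\begin{lemma}\label{lem:disc}
For every complex $\zeta$ with $|\zeta|\le R$, we have
$\int_\Omega|G_x(\zeta)|\,dD(x)\le\eps^{-k/4}$.
\end{lemma}

\begin{proof}
Write $\zeta=\tau+is$. Let $r=1/\eps$, $q=1/(1-\eps)$ and
$p=\lceil\eps^3n/k\rceil$. Since $k\le\eps^4n$, we have $r\le p\le2\eps^3n/k$. It
follows that
\begin{equation}\label{eq:params}
 16pr\tau^4/n\le32k,\qquad\alpha^{-1/p}\le e^k .
\end{equation}
Put
\[
 b(x)=\big(\E_{w\sim\mu}e^{-qs\ip wx}\big)^{1/q},\qquad
 M=\Big(\int_\Omega b^q\,dD\Big)^{1/q}.
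\]
As $B\subseteq K$ and $q\le1+2\eps$, admissibility gives
\begin{equation}\label{eq:M}
 \int_\Omega b\,dD\le M\le\eps^{-k/8}e^{qs^2/2}\le\eps^{-k/8}e^{s^2/2+k}.
\end{equation}

For $v,\xi\in\R^n$ define
\[
 \omega_v(x)=\one_\Omega(x)\frac{e^{-s\ip vx}}{b(x)},\qquad
 N(v)=\|\omega_v\|_{L^q(D)},\qquad
 X(v,\xi)=\frac1{N(v)}\Big|\int\omega_v(x)e^{i\tau\ip\xi x}\,dD\Big|,
\]
with $X=0$ when $N(v)=\infty$. Let $w,w'$ be independent, and set $v=w+w'$ and
$\xi=w-w'$. By the choice of $b$,
\[
 \E_{\mu\otimes\mu}N(v)^q=\int_\Omega\frac{b^{2q}}{b^q}\,dD=M^q .
\]
Under $\Gamma\otimes\Gamma$, the vectors $v$ and $\xi$ are independent and
$\xi\sim N(0,2I/n)$. So Lemma~\ref{lem:decay} applies for each fixed $v$. Since
$\mu\otimes\mu\le\alpha^{-2}\,\Gamma\otimes\Gamma$, the
bounds~\eqref{eq:params} give
\[
 \big(\E_{\mu\otimes\mu}X^{2p}\big)^{1/(2p)}
 \le\alpha^{-1/p}e^{-\tau^2+32k}\le e^{-\tau^2+33k}.
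\]
Now $|\psi_x(\zeta)|^2=\E_{\mu\otimes\mu}e^{-s\ip vx}e^{i\tau\ip\xi x}$. Fubini's
theorem applies because $\E N(v)<\infty$. With H\"older's inequality and
$r\le2p$, it yields
\[
 \int_\Omega\frac{|\psi_x(\zeta)|^2}{b(x)}\,dD
 \le\E_{\mu\otimes\mu}N(v)X(v,\xi)\le Me^{-\tau^2+33k}.
\]
By Cauchy--Schwarz and~\eqref{eq:M},
\[
 \int_\Omega|\psi_x(\zeta)|\,dD
 \le\Big(\int_\Omega b\,dD\Big)^{1/2}
 \Big(\int_\Omega\frac{|\psi_x(\zeta)|^2}{b}\,dD\Big)^{1/2}
 \le\eps^{-k/8}e^{18k}e^{(s^2-\tau^2)/2}.
\]
Finally, $|e^{\zeta^2/2}|=e^{(\tau^2-s^2)/2}$ and $e^{18k}\le\eps^{-k/8}$.
\end{proof}

Queries may be discontinuous, so we must also control all high frequencies.

\begin{lemma}\label{lem:high}
$\displaystyle\int_{|\tau|>R/2}\E_{x\sim D}|\psi_x(\tau)|^2\,d\tau\le3e^{-R^2/8}$.
\end{lemma}

\begin{proof}
For real $\tau$ we have
$\E_x|\psi_x(\tau)|^2=\E_{\mu\otimes\mu}\int e^{i\tau\ip{w-w'}x}dD$. Suppose that
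$R^2/4<\tau^2\le\eps n$. Change measure to $\Gamma\otimes\Gamma$ as before, and use
Lemma~\ref{lem:decay} with $\omega=1$, $r=1$ and $p=\lceil\eps n/\tau^2\rceil$.
This gives
\[
 \E_x|\psi_x(\tau)|^2\le\alpha^{-1/p}e^{-\tau^2+16p\tau^4/n}
 \le e^{(\eps^3-1+32\eps)\tau^2}\le e^{-\tau^2/2}.
\]
This range contributes at most $2e^{-R^2/8}$.

For $\tau^2>\eps n$, use~\eqref{eq:moment} with $p=1$ to get
\[
 \E_x|\psi_x(\tau)|^2\le\alpha^{-1}\big(\E e^{-\theta|Y|^2}\big)^{1/2},
 \qquad\theta=2\tau^2/n\ge2\eps .
\]
By monotonicity in $\theta$ and Lemma~\ref{lem:laplace},
$\E e^{-\theta|Y|^2}\le e^{-\eps n}$. The first four coordinates of $Y$ form an
isotropic logconcave vector, whose density is bounded by an absolute constant
\cite[Theorem~5.14]{LV}. So also $\E e^{-\theta|Y|^2}=O(\theta^{-2})$. This range
therefore contributes at most
\[
 e^{\eps^4n}\int_\R\min\big\{e^{-\eps n/2},O(n/\tau^2)\big\}\,d\tau
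 =O(\sqrt n)\,e^{\eps^4n-\eps n/4}\le e^{-\eps n/8}\le e^{-R^2/8}.
\]
Here we used $\eps n\ge n^{3/4}$, $n\ge\eps_0^{-4}$ and $\eps n\ge R^2$. All three
follow from $1\le k\le\eps^4n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Let $y_\infty$ be the value of $\phi$ outside $[-R,R]$, and put
$g_x(z)=h(x,\phi(z))-h(x,y_\infty)$. This function is supported on $[-R,R]$ and
has modulus at most $1$. So $|\hat g_x|\le2R$ and $\int|\hat g_x|^2\le4\pi R$. The
difference to be bounded is
\[
 F(w)=\E_{x\sim D}\Big[g_x(\ip wx)-\int g_x\gamma\Big].
\]
We show that $|\E_\mu F|\le\eps^{k/5}$ for every set $B$ as above. Then neither
$\{w\in K:F>\eps^{k/5}\}$ nor $\{w\in K:F<-\eps^{k/5}\}$ can have measure
$e^{-\eps^4n}$ or more, which proves the theorem.

Write $G_x(\zeta)=\sum_jc_j(x)\zeta^j$, so that $c_0=1$, and let $Q_x$ be the sum
of the terms with $j\le k$. Put $\Lambda=\eps^{-k/4}$. Cauchy's formula and
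Lemma~\ref{lem:disc} give
\begin{equation}\label{eq:coeff}
 \int_\Omega|c_j(x)|\,dD\le\Lambda R^{-j}\qquad(j\ge0).
\end{equation}
Define $\Delta_x(\tau)=G_x(\tau)-Q_x(\tau)$ for $|\tau|\le R/2$, and
$\Delta_x(\tau)=-Q_x(\tau)$ for $|\tau|>R/2$. In both ranges,
summing~\eqref{eq:coeff} gives
\begin{equation}\label{eq:rem}
 \int_\Omega|\Delta_x(\tau)|\,dD\le2\Lambda\,(2|\tau|/R)^{k+1}.
\end{equation}
On the real line,
\[
 \psi_x(\tau)=Q_x(\tau)e^{-\tau^2/2}+\Delta_x(\tau)e^{-\tau^2/2}
 +\one_{|\tau|>R/2}\,\psi_x(\tau).
\]
For $x\ne0$, the density of $\ip wx$ under $\mu$ is at most $1/\alpha$ times a
Gaussian density, so it lies in $L^2(\R)$. Plancherel's theorem
and~\eqref{eq:hermite} now give
\[
 \E_\mu g_x(\ip wx)-\int g_x\gamma
 =\sum_{j=1}^ki^jc_j(x)\int g_x\gamma^{(j)}
 +\frac1{2\pi}\int\overline{\hat g_x}\,\Delta_x\,e^{-\tau^2/2}\,d\tau
 +\frac1{2\pi}\int_{|\tau|>R/2}\overline{\hat g_x}\,\psi_x\,d\tau .
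\]
We integrate the modulus of each term over $x\in\Omega$.

Since $\phi$ is balanced, $|\int g_x\gamma^{(j)}|\le\sqrt{j!}\,\eps^k$. Also
$\sqrt{j!}\le k^{j/2}=(R\sqrt\eps)^j$. By~\eqref{eq:coeff}, the first term
contributes at most
\[
 \Lambda\eps^k\sum_{j\ge1}\eps^{j/2}\le\eps^{3k/4}.
\]
By~\eqref{eq:rem} and $\E|Z|^{k+1}\le(k+1)^{(k+1)/2}$, the second contributes at
most
\[
 2R\Lambda\,(2/R)^{k+1}\E|Z|^{k+1}\le2R\Lambda\,(3\sqrt\eps)^{k+1}
 =6\sqrt k\,(3\eps^{1/4})^k .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:high}, the third contributes at most
$\sqrt R\,e^{-R^2/16}\le\eps^k$. The inputs outside $\Omega$ contribute at most
$D(\Omega^c)\le\eps^k$, because $h$ takes values in $[0,1]$. For $\eps_0$ small
enough, and all $k\ge1$, we conclude that
\[
 |\E_\mu F|\le\eps^{3k/4}+6\sqrt k\,(3\eps^{1/4})^k+2\eps^k\le\eps^{k/5}.\qedhere
\]
\end{proof}

\end{document}
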